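# A Short Proof of the Accelerated Projection-Free Rate for Strongly Convex Constraint Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Rector-Brooks, Wang and Mozafari asserts that Primal Averaging, run on a randomly perturbed smooth convex loss over an $\alpha$-strongly convex set, has error $O(dL/(\alpha^2\delta^2t^2))$ with probability $1-\delta$. We show that this statement is false, by an example in three dimensions. We then give a short proof of a corrected statement. After a known one-line change to the algorithm, the same hypotheses give error at most $12L/(\alpha^2t^2)$, plus the bias of the perturbation. This bound is deterministic, has no dimension factor, and holds in any norm from any feasible starting point. Its proof is one elementary lemma and one telescoping sum.

## 1 Introduction

Accelerated gradient methods minimize a smooth convex loss at the rate $O(1/t^2)$, but they project onto the constraint set at every step. For many sets, minimizing a linear function is much cheaper than projecting.

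**Frank-Wolfe (FW) optimization** — FW methods [4] access the set only through such a linear oracle, and their general rate is $O(1/t)$. Rector-Brooks, Wang and Mozafari [13, Theorem 1] state that Lan's variant [7], which they call Primal Averaging (PA), achieves $O(1/t^2)$ on strongly convex sets after a small random perturbation of the loss. Their statement requires no line search, no strong convexity of the loss, and no lower bound on the gradient.

That statement cannot be proved as written, so we prove a corrected one. Our contributions are as follows (see Table 1).

1. We give a short, self-contained proof of the claimed bound, without the factor $d/\delta^2$, when each oracle answer is damped by an explicit scalar (Theorem 1). The damping rule and its $O(1/t^2)$ rate are known. Our contribution is the proof.
2. From the same calculation we obtain a guarantee for unmodified PA (Theorem 2).
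3. We show that unmodified PA violates the claimed bound, so some correction is necessary (Theorem 3).

| Result | Algorithm | Additional assumption | Guarantee |
|---|---|---|---|
| [5] | FW with line search | Strongly convex loss | $O(1/t^2)$ |
| [14] with [9] | Damped PA | Interior center point | $O(1/t^2)$ |
| Claim of [13] | PA | None | $O(dL/(\alpha^2\delta^2t^2))$, refuted by Theorem 3 |
| Theorem 1 | Damped PA | None | $12L/(\alpha^2t^2)$ |
| Theorem 2 | PA | Averaged gradients bounded away from zero | $O(1/t^2)$ |

*Table 1: Smooth convex losses over strongly convex sets. The bias of the perturbation is omitted.*

## 2 Related Work

**Gauge methods** — The damping rule is due to Abernethy, Lai, Levy and Wang [1], who obtained it by regularizing with the squared gauge of the set. Wang and Abernethy [14] proved the $O(1/t^2)$ rate for all smooth convex losses, assuming that the squared gauge is strongly convex (see also [15, Theorem 22]). Molinaro [9] showed that strongly convex sets satisfy this assumption. That argument passes through the dual gauge, a Hessian estimate, a smooth approximation and Fenchel duality. Liu and Grimmer [8] give a quantitative Euclidean version.

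These are the closest earlier results, and our Lemma 1 is a form of the same geometric fact. We prove it by expanding a square and applying Cauchy–Schwarz, with no gauges, conjugates or second derivatives. The telescoping argument around it is the usual one for accelerated dual averaging [7, 10].

**Other Frank-Wolfe rates** — Garber and Hazan [5] obtain $O(1/t^2)$ for strongly convex losses, and Pokutta [12] shows that the optimal oracle rate for that class is $t^{-4}$. Kerdreux, d'Aspremont and Pokutta [6] analyze a single-gradient version of PA when the gradient is bounded away from zero. For general smooth convex losses, Pokutta [11] proves that standard FW has error $o(1/t)$ on each fixed instance with a strongly convex set. We know of no earlier counterexample to [13, Theorem 1].

## 3 Background

### 3.1 Preliminaries

Let $\|\cdot\|$ be a norm on $\mathbb R^d$ with dual norm $\|\cdot\|_*$. The set $\Omega$ is compact and convex, with diameter $D>0$. The loss $f$ is convex and $L$-smooth with $L>0$, meaning that
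$$f(u)\le f(v)+\langle\nabla f(v),u-v\rangle+\tfrac L2\|u-v\|^2\qquad(u,v\in\Omega).$$
We write $w^*$ for a minimizer of $f$ over $\Omega$.

**Definition 1 (Strongly convex set).** The set $\Omega$ is $\alpha$-strongly convex if, for all $u,v\in\Omega$ and $\beta\in[0,1]$, it contains the ball of radius $\beta(1-\beta)\frac\alpha2\|u-v\|^2$ around $\beta u+(1-\beta)v$.

We use two standard consequences (see [2, 3]). First, if $s$ minimizes $\langle P,\cdot\rangle$ over $\Omega$, then
$$\langle P,s'-s\rangle\ge\tfrac\alpha2\|P\|_*\|s'-s\|^2\qquad(s'\in\Omega).\tag{1}$$
Indeed, the minimum of $\langle P,\cdot-s\rangle$ over the ball around $\beta s'+(1-\beta)s$ is nonnegative. Divide it by $\beta$ and let $\beta\to0$.

Second, $D\le2/\alpha$. To see this, take $s,s'\in\Omega$ at distance $D$. The boundary point $s$ minimizes $\langle P,\cdot\rangle$ for some $P\ne0$, and (1) gives $D\ge\alpha D^2/2$.

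### 3.2 A Brief Overview of Primal Averaging (PA)

Put $\Theta_t=t(t+1)/2$ and $\gamma_t=t/\Theta_t=2/(t+1)$. As in [13], the algorithm is run on
$$h(w)=f(w)+\theta\langle\xi,w\rangle,\qquad\|\xi\|_*=1,\quad\theta\ge0.$$
The function $h$ is also convex and $L$-smooth.

> **Algorithm 1: Primal Averaging, plain or damped**
>
> Choose $w_0\in\Omega$. Set $v_0=w_0$ and $P_0=0$. For $t=1,2,\dots$:
>
> 1. $z_{t-1}=(1-\gamma_t)w_{t-1}+\gamma_tv_{t-1}$.
> 2. $P_t=P_{t-1}+t\nabla h(z_{t-1})$.
> 3. $s_t\in\arg\min_{s\in\Omega}\langle P_t,s\rangle$.
> 4. *Plain:* $\rho_t=1$. *Damped, with parameter $\lambda>0$:* $\rho_t=\min\{1,\langle P_t,w_0-s_t\rangle/(2\lambda)\}$.
> 5. $v_t=w_0+\rho_t(s_t-w_0)$.
> 6. $w_t=(1-\gamma_t)w_{t-1}+\gamma_tv_t$.

Plain PA is the algorithm of [13, Theorem 1], namely their Algorithm 2 with Option (A). Their averaged gradient is $P_t/\Theta_t$. In both versions $\rho_t\in[0,1]$, so all iterates are feasible. Each iteration uses one gradient, one oracle call and no function values.

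## 4 Faster Convergence Rate for Smooth Convex Functions

### 4.1 The Claimed Rate

Theorem 1 of [13] takes any $\theta\in(0,\epsilon/(4D)]$ and draws $\xi$ uniformly from the Euclidean unit sphere. It asserts that plain PA has error $O(dL/(\alpha^2\delta^2t^2))$ with probability $1-\delta$. The statement does not define $\epsilon$, but the proof sets it equal to this rate.

For fixed $\theta$, a bias term is unavoidable. For example, if $f(w)=\|w\|^2/2$ on the Euclidean unit ball and $\theta<1$, then $h$ is minimized at $-\theta\xi$, where $f=\theta^2/2$. We therefore write the claim as
$$f(w_t)-f(w^*)\le C\left(\epsilon+\frac{dL}{\alpha^2\delta^2t^2}\right)\quad\text{with probability at least }1-\delta.\tag{2}$$
Setting $\epsilon$ equal to the rate recovers the printed form.

### 4.2 Damped Primal Averaging

Proofs of all three theorems are in Appendix A.

**Theorem 1.** *Let $f$ be convex and $L$-smooth, and let $\Omega$ be $\alpha$-strongly convex. For every $w_0$, $\theta$, $\xi$ and $t\ge1$, damped PA with $\lambda\ge3LD/\alpha$ satisfies*
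$$f(w_t)-f(w^*)\le\frac{2\lambda}{t(t+1)}+\theta D.$$
*In particular, if $\lambda=6L/\alpha^2$ and $0\le\theta\le\epsilon/(4D)$, then*
$$f(w_t)-f(w^*)\le\frac{12L}{\alpha^2t(t+1)}+\frac\epsilon4.$$

Thus damped PA satisfies (2) with $C=12$ for every draw of $\xi$ and for all $t$ at once. Taking $\theta=0$ removes the bias.

As in [13], the algorithm can be tuned by the target accuracy instead of by $L$ and $\alpha$. For a run of $T$ steps, take $\lambda=\epsilon T(T+1)/4$. The final error is then at most $3\epsilon/4$ whenever $T^2\ge24L/(\alpha^2\epsilon)$.

The idea behind the proof is as follows. Smoothness costs $L\|v_t-v_{t-1}\|^2$ at step $t$, and (1) repays this cost when $P_{t-1}$ is large. When the accumulated gradient is small, the oracle's answer can jump, but then the damping factor is small as well.

## 5 Primal Averaging Without Damping

Without damping, each step with a small accumulated gradient has to be paid for.

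**Theorem 2.** *Let $f$ and $\Omega$ be as in Theorem 1. Run plain PA, and let $N_t$ be the number of indices $0\le i<t$ with $\|P_i\|_*<2L/\alpha$. Then*
$$f(w_t)-f(w^*)\le\frac{2LD^2N_t}{t(t+1)}+\theta D.$$

If all averaged gradients $P_i/\Theta_i$ have norm at least $g>0$, then $N_t\le1+2\sqrt{L/(\alpha g)}$. This gives the conditional $O(1/t^2)$ rate that forms the first half of the argument in [13].

With no further assumption, $N_t\le t$. For $0<\theta\le\epsilon/(4D)$, the AM–GM inequality and $D\le2/\alpha$ then give
$$f(w_t)-f(w^*)\le\frac{2LD^2}{t}+\theta D\le\frac\epsilon2+\frac{4LD}{\theta}\cdot\frac{L}{\alpha^2t^2}.$$
So plain PA does satisfy (2) if $C$ may grow like $LD/\theta$. In that reading, however, the claim follows from the ordinary $O(1/t)$ rate and expresses no acceleration.

The second half of the argument in [13], their Lemma 2, is meant to supply $g$ through the perturbation. It considers the gradient at a point fixed before $\xi$ is drawn, whereas $g$ concerns averages along a trajectory that depends on $\xi$. It also drops a factor of $\theta$. The next theorem shows that these gaps cannot be filled.

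**Theorem 3.** *In Euclidean $\mathbb R^3$ there are a $\frac1{30}$-strongly convex set $\Omega$ and a point $w_0\in\Omega$ with the following property. For every integer $M\ge1$, there are a convex $3$-smooth function $f$ whose gradient vanishes at a point of $\Omega$, an index $T$, and a number $\theta_0>0$ such that plain PA satisfies*
$$f(w_T)-f(w^*)\ge\frac M{T^2}$$
*for every $\theta\in[0,\theta_0]$ and every unit vector $\xi$.*

Here $d$, $L$, $\alpha$ and $D$ are fixed, and $\|\nabla f\|\le3D$ on $\Omega$. Hence (2) fails with probability one, even if $C$ may depend on these parameters, on $\delta$, and on a gradient bound. It fails for all admissible $\theta$ when $\epsilon$ is small enough. If $\epsilon$ is instead set to the claimed rate at time $T$, it fails for all sufficiently small admissible $\theta$.

## 6 Conclusion

The rate announced in [13, Theorem 1] fails for plain PA. Under the same hypotheses it holds for damped PA, with a short proof and without randomization.

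Our counterexample uses small $\theta$, as the statement permits, and a loss that depends on $M$. It does not decide narrower claims about plain PA, in which either $C$ depends arbitrarily on $f$, or $\theta$ is fixed at $\epsilon/(4D)$ with $\epsilon$ tuned to the single iterate being examined. We have not addressed the stochastic, quasi-convex or non-convex results of [13].

## Appendix A: Proofs

### A.1 Proof of Theorem 1

Translate so that $w_0=0$. Then $v_t=\rho_ts_t$, and every point of $\Omega$ has norm at most $D$. Set $s_0=0$ and $\rho_0=0$, which agrees with steps 3–5 for $P_0=0$. We first prove an inequality for the damped oracle and then sum it along the iterates.

**Lemma 1.** *Let $\lambda\ge3LD/\alpha$. Let $s$ minimize $\langle P,\cdot\rangle$ over $\Omega$, and put $\rho=\min\{1,-\langle P,s\rangle/(2\lambda)\}$. Then, for all $s'\in\Omega$ and $\rho'\in[0,1]$,*
$$\langle P,\rho's'-\rho s\rangle+\lambda(\rho'^2-\rho^2)\ge L\|\rho's'-\rho s\|^2.$$

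*Proof.* The left side equals
$$\rho'\langle P,s'-s\rangle+\lambda(\rho'-\rho)^2+\big(\langle P,s\rangle+2\lambda\rho\big)(\rho'-\rho).$$
The last product is zero if $\rho<1$, and has two nonpositive factors if $\rho=1$. Also $2\lambda\rho\le-\langle P,s\rangle\le D\|P\|_*$. By (1), the left side is therefore at least $\lambda Q$, where
$$Q=\frac\alpha D\,\rho\rho'\|s'-s\|^2+(\rho'-\rho)^2.$$
On the other hand, the triangle inequality and Cauchy–Schwarz give
$$\|\rho's'-\rho s\|^2\le\Big(\min\{\rho,\rho'\}\|s'-s\|+D|\rho'-\rho|\Big)^2\le\Big(\frac D\alpha+D^2\Big)Q.$$
Since $D/\alpha+D^2\le3D/\alpha\le\lambda/L$, the lemma follows. ∎

*Proof of Theorem 1.* Let $\ell\le h$ be the affine tangent to $h$ at $z_{t-1}$. We have $w_t-z_{t-1}=\gamma_t(v_t-v_{t-1})$, $\Theta_t\gamma_t^2\le2$, and $\Theta_tw_t=\Theta_{t-1}w_{t-1}+tv_t$. By smoothness,
$$\begin{aligned}
\Theta_th(w_t)-L\|v_t-v_{t-1}\|^2&\le\Theta_t\ell(w_t)=\Theta_{t-1}\ell(w_{t-1})+t\,\ell(v_t)\\
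&\le\Theta_{t-1}h(w_{t-1})+t\,h(w^*)+\langle P_t-P_{t-1},v_t-w^*\rangle.
\end{aligned}$$
In terms of $E_t=\Theta_t\big(h(w_t)-h(w^*)\big)+\langle P_t,w^*-v_t\rangle$, this reads
$$E_t-E_{t-1}\le L\|v_t-v_{t-1}\|^2-\langle P_{t-1},v_t-v_{t-1}\rangle.\tag{3}$$
By Lemma 1 with $P=P_{t-1}$, the right side is at most $\lambda(\rho_t^2-\rho_{t-1}^2)$. Since $E_0=\rho_0=0$, summing gives $E_t\le\lambda\rho_t^2$.

Lemma 1 with $P=P_t$ and $(\rho',s')=(1,w^*)$ gives $\langle P_t,w^*-v_t\rangle\ge\lambda\rho_t^2-\lambda$. Subtracting,
$$\Theta_t\big(h(w_t)-h(w^*)\big)\le\lambda.$$
Finally, $f(w_t)-f(w^*)\le h(w_t)-h(w^*)+\theta D$. The choice $\lambda=6L/\alpha^2$ is allowed because $D\le2/\alpha$. ∎

### A.2 Proof of Theorem 2

The derivation of (3) did not use the choice of $\rho_t$. In plain PA, $v_{t-1}$ minimizes $\langle P_{t-1},\cdot\rangle$ over $\Omega$, so (1) and (3) give
$$E_t-E_{t-1}\le\Big(L-\frac\alpha2\|P_{t-1}\|_*\Big)\|v_t-v_{t-1}\|^2.$$
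Hence $E_t\le LD^2N_t$. Drop the nonnegative term $\langle P_t,w^*-v_t\rangle$ from $E_t$, and pass from $h$ to $f$ as before. ∎

### A.3 Proof of Theorem 3

We construct a planar oscillation that pauses for four steps at each turning point. Gradients keep accumulating during the pause, so the amplitude grows. A third coordinate delays the start until the weights $t$ are nearly constant over the whole oscillation.

**The set** — Call the following five points *corners*:
$$O=(0,0,0),\qquad X_{\pm1}=(\pm1,0,1),\qquad Y_+=(\tfrac14,1,2),\qquad Y_-=(\tfrac14,-1,1).$$
Let $\Omega$ be the intersection of all closed balls of radius $30$ that contain them. Each such ball is $\frac1{30}$-strongly convex, and Definition 1 is preserved by intersections. Let $w_0=(0,0,1)$, the midpoint of $X_1$ and $X_{-1}$.

Say that $P\ne0$ *favors* a corner $c$ *with margin* $\mu$ if $\langle P,c'-c\rangle\ge\mu\|P\|$ for every other corner $c'$. Margin $\frac1{10}$ forces the oracle to return $c$. Indeed, squared distances between corners are at most $6$, so
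$$\big\|c'-c-30P/\|P\|\big\|^2\le6-6+900.$$
Thus $\Omega$ lies in the ball of radius $30$ around $c+30P/\|P\|$, and $c$ is the unique minimizer of $\langle P,\cdot\rangle$ on that ball.

**The oscillation** — Put $\eta=1/(6M)$. Define a convex function $F\ge0$ on $\mathbb R^2$ by $F(0,0)=0$ and
$$\nabla F(x,y)=\big(\max\{-1,\min\{1,2x\}\},\ 5y+\eta\min\{y,0\}\big).$$
This gradient is $6$-Lipschitz. Write $\bar c$ for the first two coordinates of $c$. Given corners $c_0,c_1,\dots$, define
$$u_{-1}=q_0=0,\qquad u_k=u_{k-1}+\bar c_k,\qquad q_{k+1}=q_k+\nabla F(u_k+\bar c_k).$$

**Lemma 2.** *There are corners $c_0=Y_+,c_1,\dots,c_m$ such that $F(u_m)\ge M$ and, for $1\le k\le m$, the vector $(q_k,0)$ favors $c_k$ with margin $\frac16$.*

*Proof.* We choose the corners in rounds $j=0,\dots,M-1$. Round $j$ starts at an index $k$ with
$$u_{k-1}=(n,0),\qquad q_k=(0,-\beta),\qquad\beta=3\eta j,$$
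where $n$ is an integer and either $n\ge0$ or $n\le-3$. Round $0$ has $k=n=0$. Let $\sigma=1$ if $n\ge0$ and $\sigma=-1$ otherwise, and put $\beta'=\beta+3\eta\le\frac12$. The round begins as follows.

| Index | $q$ | $c$ | $u$ | $u+\bar c$ |
|---|---|---|---|---|
| $k$ | $(0,-\beta)$ | $Y_+$ | $(n+\frac14,1)$ | $(n+\frac12,2)$ |
| $k+1$ | $(\sigma,10-\beta)$ | $Y_-$ | $(n+\frac12,0)$ | $(n+\frac34,-1)$ |
| $k+2$ | $(2\sigma,5-\beta-\eta)$ | $Y_-$ | $(n+\frac34,-1)$ | $(n+1,-2)$ |
| $k+3$ | $(3\sigma,-5-\beta')$ | $Y_+$ | $(n+1,0)$ | $(n+\frac54,1)$ |
| $k+4$ | $(4\sigma,-\beta')$ | $X_{-\sigma}$ | $(n+1-\sigma,0)$ | $(n+1-2\sigma,0)$ |

Keep choosing $X_{-\sigma}$ as long as $q=(i\sigma,-\beta')$ with $i\ge1$. Put $a=|n+1|\ge1$ and $b=\max\{a,2\}$. From index $k+4$ on, $\nabla F$ is evaluated at
$$(\sigma(a-2),0),\quad(\sigma(a-3),0),\quad\dots$$
So $i$ starts at $4$, increases by one $b-2$ times, stays fixed if the origin is evaluated, and then decreases by one at each step. It reaches zero just after the evaluation at $(-\sigma(b+2),0)$, when $u=(-\sigma(b+1),0)$.

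This is the starting state of the next round. The successive values of $n$ are therefore
$$0,\ -3,\ 3,\ -5,\ 5,\ -7,\ 7,\ \dots$$
At the last index $m$ of round $M-1$, we have $u_m=(n,0)$ with $|n|\ge M+1$. Hence $F(u_m)=|n|-\frac14\ge M$.

It remains to check the margins. At an index $k\ge1$ that starts a round, $\beta>0$ and the margin is $1$. At indices $k+1$, $k+2$ and $k+3$, the chosen corner beats every other corner by at least $8$, $2$ and $\frac54$, while $\|q\|$ is at most $11$, $6$ and $7$, respectively. When $q=(i\sigma,-\beta')$ with $i\ge1$, the corner $X_{-\sigma}$ has value $-i$. Every other corner has value at least $-i/4-1/2\ge-3i/4$, and $\|q\|\le3i/2$. All these margins are at least $\frac16$. ∎

*Proof of Theorem 3.* For an integer $\tau\ge2$, put $r_0=1/(\Theta_\tau-\frac12)$ and
$$f(x,y,r)=\frac2{\tau^2}F\Big(\frac{\tau x}2,\frac{\tau y}2\Big)+\frac{(r-r_0)^2}{2\tau}.$$
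This function is convex and $3$-smooth. Its global minimum is $0$, attained at $(0,0,r_0)\in\Omega$.

First run plain PA with $\theta=0$, and recall that $\Theta_tw_t=\sum_{i=1}^t iv_i$. We have $z_0=w_0$. As long as $v_1=\dots=v_{t-1}=O$, we also have $z_1=\dots=z_{t-1}=O$, and so
$$P_t=\Big(0,\ 0,\ \frac{1-r_0\Theta_t}\tau\Big).$$
With margin $1$, this vector favors $O$ for $1\le t<\tau$ and favors $Y_+$ for $t=\tau$. Hence $v_1=\dots=v_{\tau-1}=O$ and $v_\tau=c_0$.

Now let $\tau\to\infty$, keeping $M$ and $m$ fixed. We claim that, for $0\le k\le m$,
$$P_{\tau+k}\to(q_k,0)\qquad\text{and}\qquad v_{\tau+k}=c_k\ \text{ for all large }\tau.$$
The case $k=0$ follows from the formula for $P_\tau$. If the claim holds up to $k$, then
$$\tfrac\tau2w_{\tau+k}\to c_0+\dots+c_k,\qquad\tfrac\tau2z_{\tau+k}\to(c_0+\dots+c_k)+c_k.\tag{4}$$
It follows that $(\tau+k+1)\nabla f(z_{\tau+k})\to(\nabla F(u_k+\bar c_k),0)$, and so $P_{\tau+k+1}\to(q_{k+1},0)$. For $k<m$, Lemma 2 shows that $P_{\tau+k+1}$ favors $c_{k+1}$ with margin $\frac18$ once $\tau$ is large. This completes the induction.

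Put $T=\tau+m$. By (4), $T^2f(w_T)\to2F(u_m)\ge2M$. Fix $\tau$ so large that $f(w_T)\ge M/T^2$ and each of $P_1,\dots,P_T$ favors its corner with margin $\frac18$.

Finally, restore the perturbation. As long as the earlier oracle answers are unchanged, it adds exactly $\theta\Theta_t\xi$ to $P_t$. The finitely many vectors $P_1,\dots,P_T$ are nonzero, so there is $\theta_0>0$ such that all margins remain at least $\frac1{10}$ for every $\theta\le\theta_0$ and every unit vector $\xi$. By induction on $t$, the iterates up to time $T$ are unchanged, and $f(w_T)-f(w^*)\ge M/T^2$. ∎
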